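# Uniform Tracking of a Drifting Linear Model from an Arbitrary Pool of Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential experimental design for a $d$-dimensional linear model when the budget of $M\le d/2$ labels per time slot is too small to identify the model before it changes. Experiments must come from a given compact pool, the mean label of each experiment drifts obliviously by at most $\delta$ per slot, and the loss is the largest prediction error over the pool. Let $\Delta=d\delta/M$, and let $\sigma$ be the standard deviation of the Gaussian label noise. We prove that *every* pool has minimax error $d^{o(1)}\Delta$ when $\sigma\le\Delta/\sqrt d$. For general $\sigma$, the worst case over pools is $d^{o(1)}\big(\Delta+(d\sigma^2\Delta)^{1/3}\big)$. In contrast, on the worst pool without noise, linear estimators with label-independent designs lose a factor $d^{1/3}$, up to logarithms. The proof rests on a Kiefer–Wolfowitz-type theorem for pairs of experiments and on a moment inequality for bounded inner products of sub-Gaussian vectors. Our policy knows $\sigma$ and $\delta$, and we do not claim that it is computationally efficient.

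## 1 Introduction

Optimal experimental design (OED) asks which labels are worth their cost. For a fixed linear model, the theorem of Kiefer and Wolfowitz [14] gives an answer that does not depend on the shape of the pool of experiments: the best worst-case prediction variance is always $\sigma^2d$ divided by the number of labels.

Deployed models, however, face concept drift. Si Salem [20] formulated sequential design with a drifting linear model and expiring data, and obtained regret guarantees for choosing the design and the least-squares window online. That work allocates a real number of experiments to each element of the pool, so a single slot already has an invertible information matrix. Demidovich and Richtárik [6] determine the minimax error of drifting regression up to conditioning factors. They also assume full-rank batches and leave singular designs open. With $M<d$ actual experiments per slot, every batch is singular. Different directions are observed at different times, and the drift between those times contaminates the fit.

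Similar scarcity is studied in the evolving-data model [2], while trend-resistant designs [3] protect a fixed model against an additive time trend. For a general pool, the available approach is to treat stale labels as misspecified ones. Collecting $d$ labels lets the model move by $\Delta=d\delta/M$, and recovery in the uniform norm amplifies misspecification by $\sqrt d$ [15, 18]. For arbitrary misspecification and polynomially many labels, this amplification is unavoidable up to logarithms [7, 18]. This leaves the following question.

*How accurately can a drifting model be tracked on the whole pool, and does the answer depend on the geometry of the pool?*

We show that at low noise the answer is $\Delta$ for every pool, up to a factor $d^{o(1)}$. The lower bound holds even for a learner that can make arbitrary linear measurements, so the restriction to the pool costs at most a subpolynomial factor. This restriction is the main difficulty, as it often is when function values are compared with linear information [15, 16]. A Gaussian measurement sees any error vector with light tails, but a pool need not contain anything like one. On a pool, the error can concentrate on a few experiments and spoil the estimates that depend on them.

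Our policy runs experiments in pairs and uses signed sums of their labels. A determinant maximization produces a distribution over pairs that is both informative and sub-Gaussian. A new inequality then shows that the unlearned part of the drift cannot concentrate on few pairs. We also show that least squares and the Kalman filter, with any label-independent design and tuning, miss this rate on some pools.

Section 2 formulates the problem and Section 3 states the results. Section 4 concludes. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 System Model

**Data Collection.** The pool $\mathcal X\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. In slot $t$, the learner runs at most $M$ experiments from $\mathcal X$, where $1\le M\le d/2$. Experiment $x$ returns $x\cdot\beta_t^\star$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$.

**Concept Drift.** Define $\|\beta\|_{\mathcal X}\triangleq\max_{x\in\mathcal X}|x\cdot\beta|$. A path is *admissible* if $\|\beta^\star_{t+1}-\beta^\star_t\|_{\mathcal X}\le\delta$ for all $t$, where $\delta>0$. The path is fixed in advance, and its starting point is arbitrary.

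**Model Retraining and Deployment.** At the end of slot $T$, the learner deploys a model $\hat\beta_T$. The loss $\|\hat\beta_T-\beta_T^\star\|_{\mathcal X}$ bounds the prediction error at every query in $\operatorname{conv}(\pm\mathcal X)$, including queries chosen after seeing $\hat\beta_T$.

### 2.2 Policies and Performance Metric

**Policies.** A policy $\mathcal P$ knows $\mathcal X,M,\sigma,\delta$ and may be randomized and adaptive. It is *linear* if $\hat\beta_T=w_0+\sum_iw_iy_i$, where the $y_i$ are the labels, and the experiments and vectors $w_i$ are chosen, possibly at random, without looking at the labels. This covers windowed and weighted least squares, ridge regression and Kalman filters, when their designs and tuning do not depend on the labels.

**Performance Metric.** The risk of a policy and the minimax risk are
$$\mathfrak R(\mathcal P)\triangleq\limsup_{T\to\infty}\ \sup_{\beta^\star\text{ admissible}}\mathbb E\|\hat\beta_T-\beta_T^\star\|_{\mathcal X},\qquad \mathfrak R^\star(\mathcal X)\triangleq\inf_{\mathcal P}\mathfrak R(\mathcal P).$$
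Unlike the regret in [20], this criterion measures absolute accuracy at each slot. We write
$$\Delta\triangleq d\delta/M,\qquad h\triangleq\min\{d,\ 2\log(2|\mathcal X|)\},$$
with $h=d$ for infinite pools.

## 3 Theoretical Analysis

### 3.1 The Minimax Error

The following lower bounds are consequences of known techniques.

**Proposition 1.** *Every pool satisfies $\mathfrak R^\star(\mathcal X)\ge\Delta/120$, even if experiments may be chosen anywhere in $\mathbb R^d$. The Euclidean unit ball satisfies $\mathfrak R^\star(\mathcal X)\ge c\big(\Delta+(d\sigma^2\Delta)^{1/3}\big)$ for a universal $c>0$.*

The proof is in Appendix F. Our main result is an upper bound for all pools.

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every pool admits a policy $\mathcal P$ with*
$$\mathfrak R(\mathcal P)\le R_\varepsilon\triangleq C_\varepsilon\, d^{\varepsilon}\Big(\Delta+(h\sigma^2\Delta)^{1/3}\Big).$$
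*Its experiments do not depend on the labels, and it retains labels for at most $R_\varepsilon/\delta$ slots.*

The proof is in Appendix E. Together, the two statements give the following.

**Corollary 1.** *If $\sigma\le\Delta/\sqrt h$, then every pool satisfies*
$$\Delta/120\le\mathfrak R^\star(\mathcal X)\le2C_\varepsilon d^\varepsilon\Delta .$$
*For every $\sigma$, the supremum of $\mathfrak R^\star(\mathcal X)$ over pools in $\mathbb R^d$ is $\Delta+(d\sigma^2\Delta)^{1/3}$, up to a factor $d^{o(1)}$.*

For example, take any $d$-dimensional space of continuous functions on a compact set, with $d\ge2$. An element that moves obliviously at unit speed in the uniform norm can be tracked to expected uniform error $d^{1+o(1)}$ from one exact function value per step. The exponent $1$ is optimal for every such space.

### 3.2 Contrast Designs

A *contrast* is an element of $\mathcal S\triangleq\{\pm x\pm x':x,x'\in\mathcal X\}$. It can be measured with two experiments. A random vector $U$ is *$s$-sub-Gaussian* if $\mathbb Ee^{w\cdot U}\le e^{s^2|w|^2/2}$ for all $w$, where $|\cdot|$ is the Euclidean norm.

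The problem is invariant under $x\mapsto Lx$, $\beta\mapsto L^{-\top}\beta$ for invertible $L$, so we may choose coordinates.

**Theorem 2.** *For every pool there are coordinates and a finitely supported distribution of pairs $(u,s)\in\mathcal S\times[1/h,\infty)$ such that, for a universal $C$:*

- **(D1)** *Given $s$, the contrast $u$ is $s$-sub-Gaussian, and $|u|^2\le Cs\log d$.*
- **(D2)** *$J\triangleq\mathbb E[uu^\top/s]\succeq I/(2d)$.*
- **(D3)** *Every $1$-sub-Gaussian vector $V$ satisfies $\mathbb E\|V\|_{\mathcal X}\le C\log d$.*

The proof is in Appendix D. The policy samples contrasts independently from this distribution. By (D2) and (D3), about $d$ contrasts suffice if each can be predicted to accuracy about $\sqrt s\,\Delta$. Mean-square accuracy is not enough for our argument, because rare large residuals may all affect the same queries.

### 3.3 An Inner-Product Inequality

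The next result controls the higher moments.

**Theorem 3.** *For every $q\ge1$ and $\varepsilon>0$ there is $C_{q,\varepsilon}$ with the following property. Let $U,V$ be independent bounded random vectors in $\mathbb R^d$ that are $s_1$- and $s_2$-sub-Gaussian. If $|U\cdot V|\le B$ almost surely, then*
$$\big(\mathbb E|U\cdot V|^q\big)^{1/q}\le C_{q,\varepsilon}\,d^{\varepsilon}\sqrt{s_1s_2B}.$$

The proof is in Appendix C. Independent sign vectors on $B$ coordinates show that the square root cannot be improved. The case $q=2$ uses the polynomial argument behind Pisier's $K$-convexity estimate [19]. The new step is the passage to higher moments through the cumulants of Gaussian posteriors. These posteriors form Eldan's stochastic localization [9], in the formulation of [8].

In our application, $U$ is a contrast and $V$ is a component of the drift that the learner has not yet identified. The drift constraint supplies $B$, and the earlier labels make $V$ sub-Gaussian.

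### 3.4 Linear Policies

**Theorem 4.** *There are universal constants $c,C>0$ such that:*

*(a) For every pool, windowed least squares on randomly ordered blocks of experiments has risk at most $Ch^{1/3}\big(\Delta+(\sigma^2\Delta)^{1/3}\big)$.*

*(b) For every sufficiently large $d$, there is a pool on which every linear policy has risk at least $c\,(d/\log d)^{1/3}\Delta$, even if $\sigma=0$.*

The proof is in Appendix G. Least squares is therefore adequate for pools of polynomial size, while Theorem 1 cannot be attained by linear policies in general.

## 4 Conclusion

When labels are scarce and noise is low, the minimax uniform tracking error is $d\delta/M$ up to a factor $d^{o(1)}$, whatever the geometry of the pool. Three questions remain open here: replacing $d^{o(1)}$ by a power of $\log d$, finding the noise term for each individual pool, and obtaining an efficient algorithm. Our estimator is explicit for each finitely supported prior on the path, but its prior-free version comes from the minimax theorem.

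## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design. *Math. Program.*, 2021.

[2] A. Anagnostopoulos, R. Kumar, M. Mahdian, E. Upfal. Sorting and selection on dynamic data. *Theor. Comput. Sci.*, 2011.

[3] A. Atkinson, A. Donev. Experimental designs optimally balanced for trend. *Technometrics*, 1996.

[4] B. Bercu, A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 2008.

[5] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[6] Y. Demidovich, P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520.

[7] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[8] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

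[9] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[10] V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[11] E. Gluskin. The diameter of the Minkowski compactum is approximately equal to $n$. *Funct. Anal. Appl.*, 1981.

[12] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[13] E. Hazan, S. Kale. Better algorithms for benign bandits. *JMLR*, 2011.

[14] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[15] D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich. Sampling projections in the uniform norm. Preprint, 2024.

[16] D. Krieg, E. Novak, M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108.

[17] R. Kunsch. Bernstein numbers and lower bounds for the Monte Carlo error. In *Monte Carlo and Quasi-Monte Carlo Methods*, 2016.

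[18] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

[20] T. Si Salem. Adaptive transductive inference via sequential experimental design with contextual retention. *NeurIPS Workshop on Bayesian Decision-making and Uncertainty*, 2024.

[21] S. Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. *Acta Math.*, 1983.

[22] N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Math.*, 1974.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Technical Appendix

## A Definitions and Cited Results

We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the operator and nuclear norms. The symbols $\chi,\chi_k$ denote independent uniform signs. Constants $C,c$ may change between lines. They are universal, except in Appendices C and E, where they may depend on $q$ and $\eta$.

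**Definition 1.** A random vector $D$ has *random scale* $\Gamma$, where $\Gamma\ge0$ is a random variable, if $\mathbb E\exp(w\cdot D-\Gamma^2|w|^2/2)\le1$ for all $w$.

By Cauchy–Schwarz, if $D,D'$ have random scales $\Gamma,\Gamma'$, then $D\pm D'$ has random scale $2(\Gamma+\Gamma')$.

Besides textbook inequalities, we use the following results.

- **(R1) Information and estimation error [12].** Let $X$ be bounded and $Y_r=rX+W_r$, where $W$ is an independent standard Brownian motion. Then $\mathsf I(X;Y_r)=\frac12\int_0^r\mathbb E|X-\mathbb E[X\mid Y_{r'}]|^2dr'$.
- **(R2) Matrix Chernoff [23].** Let $Z_j$ be independent positive semidefinite $d\times d$ matrices of norm at most $L$, with $\|\sum\mathbb EZ_j\|_{\rm op}\le m$. Then $\mathbb P(\|\sum Z_j\|_{\rm op}>6m)\le d\,2^{-6m/L}$.
- **(R3) Minimax theorem [5].** Consider a dominated model in which an $\mathbb R^d$-valued function of the parameter is estimated under a norm loss. The minimax risk equals the supremum of the Bayes risks over finitely supported priors.
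- **(R4) Monte Carlo lower bound [17]; see [16, Eq. (2)].** In any $d$-dimensional normed space, every randomized adaptive algorithm that recovers a vector in the unit ball from at most $d/2$ exact linear measurements has worst-case expected error at least $1/30$.
- **(R5) Cotype of the nuclear norm [22].** Matrices $A_k$ satisfy $(\sum_k\|A_k\|_{\rm nuc}^2)^{1/2}\le C\,\mathbb E\|\sum_k\chi_kA_k\|_{\rm nuc}$.

## B Technical Lemmas

**Lemma 1.** *Let $E$ be an event of probability $p>0$, and suppose that $\mathbb E[e^{w\cdot X}\mathbb 1_E]\le e^{s^2|w|^2/2}$ for all $w$. Conditionally on $E$, the vector $\chi X$ is $Cs\sqrt{\log(e/p)}$-sub-Gaussian.*

*Proof.* For unit $w$, Chernoff's bound gives
$$\mathbb P(|w\cdot X|>z\mid E)\le\min\{1,(2/p)e^{-z^2/2s^2}\}\le2\exp\Big(-\frac{cz^2}{s^2\log(e/p)}\Big).$$
For a symmetric variable, this tail bound implies the claimed bound on the moment generating function. $\square$

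**Lemma 2.** *In the setting of (R1), let $a_r=\mathbb E[X\mid Y_r]$, and let $X'$ be a conditionally independent copy of $X$ given $Y_r$.*

*(a) The vectors $X-X'$ and $X-a_r$ are $(2/\sqrt r)$-sub-Gaussian.*

*(b) If $X$ is $1$-sub-Gaussian, then so is $a_r$, and $\mathbb E|a_r|^2\le r\,\mathbb E|X|^2$.*

*Proof.* (a) We have $r(X-X')=(Y_r-rX')-(Y_r-rX)$, and both terms have law $\mathcal N(0,rI)$. Apply Cauchy–Schwarz for $X-X'$, and then Jensen's inequality for $X-a_r$.

(b) The first claim is Jensen's inequality. Let $\mu$ be the law of $X$ and $\mu_r$ its posterior. The variational formula for relative entropy, tested with $x\mapsto a_r\cdot x$, gives $\mathrm{KL}(\mu_r\|\mu)\ge|a_r|^2/2$. Hence $\mathbb E|a_r|^2\le2\,\mathsf I(X;Y_r)\le r\,\mathbb E|X|^2$ by (R1). $\square$

**Lemma 3** (after [4]). *Let $\zeta_j$ be square-integrable vector martingale differences, and let $Q=\sum_j(\zeta_j\zeta_j^\top+\mathbb E_{j-1}[\zeta_j\zeta_j^\top])$. Then $\sum_j\zeta_j$ has random scale $\|Q\|_{\rm op}^{1/2}$.*

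*Proof.* The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb E\exp(Z-Z^2/2-\mathbb EZ^2/2)\le1$ for centered $Z$. Apply this conditionally to each $Z=w\cdot\zeta_j$. $\square$

## C Proof of Theorem 3

It suffices to treat $q=2,4,8,\dots$, which we do by induction. Rescale so that $s_1=s_2=1$. If $B\le1$, then $|U\cdot V|\le\sqrt B$. If $B\ge d$, then $\|U\cdot V\|_q\le C\||U|\|_q\le C\sqrt d\le C\sqrt B$. We therefore assume $1<B<d$.

Fix $\eta>0$ and set $r=d^{-\eta}/2$. By independence, the bound $|x\cdot v|\le B$ holds for all $x$ and $v$ in the convex hulls of the respective supports.

Observe $U$ and $V$ through two independent channels as in (R1). Let $\mathcal F_r$ be generated by both observations up to time $r$, and let $a_r,b_r$ be the posterior means. Define
$$Z_r=(U-a_r)\cdot(V-b_r).$$
Parts 1–3 prove
$$\|Z_r\|_q\le Cd^{2\eta}\sqrt B+C\|Z_r-Z_{2r}\|_q,\tag{1}$$
and Part 4 deduces the theorem.

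**Part 1: Pairing the cumulants.** Let $\kappa_k,\kappa_k'$ be the $k$-th cumulant tensors of the two posteriors at time $r$. If $\mu$ is the law of $U$, its posterior mean at observation $y$ is
$$a(y)=\nabla_y\log\int e^{x\cdot y-r|x|^2/2}\mu(dx),$$
so $\nabla^ka=\kappa_{k+1}$. Put $F(g)=\mathbb E_U\,a(rU+\sqrt r\,g)$, and define $G$ from $V$ in the same way. These functions have bounded derivatives of each order.

Let $g,g_\omega$ be standard Gaussian vectors with correlation $\omega\in[-1,1]$. Mehler's formula gives
$$\Phi(\omega)\triangleq\mathbb E[F(g)\cdot G(g_\omega)]=\sum_{k\ge0}c_k\omega^k,\qquad c_k=\frac{\langle\mathbb E\nabla^kF,\mathbb E\nabla^kG\rangle}{k!}=\frac{r^k}{k!}\,\mathbb E\langle\kappa_{k+1},\kappa'_{k+1}\rangle .$$
The last equality uses the independence of the two posteriors.

The functions $F$ and $G$ take values in the convex hulls of the supports, so $|\Phi|\le B$. Also, $\sum|c_k|\le(\mathbb E|F|^2\,\mathbb E|G|^2)^{1/2}\le d$. Hence the Taylor polynomial of $\Phi$ of degree $\ell=q+\lceil\log_2d\rceil$ is bounded by $2B$ on $[-\frac12,\frac12]$. By Markov's inequality for polynomials, each differentiation multiplies this bound by at most $2\ell^2$. Therefore
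$$|\mathbb E\langle\kappa_q,\kappa_q'\rangle|\le2B(2\ell^2/r)^{q-1}\le\big(Cd^{2\eta}\sqrt B\big)^q.\tag{2}$$
Since $\mathbb E\langle\kappa_2,\kappa'_2\rangle=\mathbb EZ_r^2$, this proves (1) for $q=2$. From now until Part 4, let $q\ge4$.

**Part 2: From cumulants to moments.** Given $\mathcal F_r$, let $U_1,\dots,U_q,V_1,\dots,V_q$ be independent posterior samples. Put $Z_{ij}=(U_i-a_r)\cdot(V_j-b_r)$. The moment–cumulant formula gives
$$\mathbb E\langle\kappa_q,\kappa_q'\rangle=\sum_{\pi,\pi'}\gamma_\pi\gamma_{\pi'}\,\mathbb E\prod_{l=1}^qZ_{\pi(l)\pi'(l)}.$$
Here $\pi,\pi'$ range over the partitions of $\{1,\dots,q\}$, the index $\pi(l)$ labels the block containing $l$, and $\gamma_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$.

The pair of one-block partitions contributes $\mathbb EZ_r^q$. Every other product contains two factors $Z_{ij},Z_{i'j'}$ with $(i,j)\ne(i',j')$. Define
$$H=\mathbb E\big[|Z_r|^{q/2}\mid\mathcal F_r,U\big]^{2/q},\qquad H'=\mathbb E\big[|Z_r|^{q/2}\mid\mathcal F_r,V\big]^{2/q}.$$
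If $j\ne j'$, integrating over $V_j,V_{j'}$ and applying Cauchy–Schwarz gives $\|Z_{ij}Z_{i'j'}\|_{q/2}\le\|H\|_q^2$. If $i\ne i'$, the same holds with $H'$. By Hölder's inequality,
$$\|Z_r\|_q^q\le|\mathbb E\langle\kappa_q,\kappa_q'\rangle|+C\|Z_r\|_q^{q-2}\big(\|H\|_q^2+\|H'\|_q^2\big).$$
With (2), this yields
$$\|Z_r\|_q\le C\big(d^{2\eta}\sqrt B+\|H\|_q+\|H'\|_q\big).\tag{3}$$

**Part 3: The conditional moments.** Let $\tilde H=\mathbb E[|Z_{2r}|^{q/2}\mid\mathcal F_r,U]^{2/q}$. The conditional Minkowski and Jensen inequalities give
$$\|H\|_q\le\|\tilde H\|_q+\|Z_r-Z_{2r}\|_q .$$

Condition on $\mathcal F_r$. The vectors $U-a_{2r}$ and $V-b_{2r}$ are then independent, with inner product at most $4B$ in absolute value. They are $(2/\sqrt r)$-sub-Gaussian by Lemma 2(a), applied with the time-$r$ posteriors as priors.

Suppose that $E=\{\tilde H>z\}$ has conditional probability $p>0$. This event depends only on $U$, so conditioning on it preserves independence and the law of $V-b_{2r}$. Lemma 1 and the induction hypothesis for $q/2$ give
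$$z\le\mathbb E\big[|Z_{2r}|^{q/2}\mid\mathcal F_r,E\big]^{2/q}\le Cd^\eta\sqrt{B/r}\,\big(\log(e/p)\big)^{1/4}.$$
Thus $p\le e\cdot\exp(-(z/z_0)^4)$ with $z_0=Cd^{2\eta}\sqrt B$, and so $\|\tilde H\|_q\le Cz_0$. The same argument applies to $H'$. Substitution into (3) proves (1).

**Part 4: Removing the posterior means.** Let $\Theta(P)\le B$ be the supremum of $\|U\cdot V\|_q$ over all pairs that satisfy our normalized hypotheses and $\mathbb E|U|^2\,\mathbb E|V|^2\le P$. We need to bound $\Theta(d^2)$.

Take such a pair and $r'\in\{r,2r\}$. By Lemma 2(b), the pairs $(a_{r'},V)$, $(U,b_{r'})$ and $(a_{r'},b_{r'})$ satisfy the hypotheses with $d^{-\eta}P$ in place of $P$. Hence $\|U\cdot V-Z_{r'}\|_q\le3\Theta(d^{-\eta}P)$. Together with (1), this gives
$$\Theta(P)\le Cd^{2\eta}\sqrt B+C\,\Theta(d^{-\eta}P).$$
Moreover, $\Theta(P)^q\le B^{q-2}P$, so $\Theta(d^{-q})\le1$. Iterate $\lceil(q+2)/\eta\rceil$ times, a number that does not depend on $d$. We obtain $\Theta(d^2)\le Cd^{2\eta}\sqrt B$. Taking $\eta=\varepsilon/2$ completes the induction. $\square$

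## D Proof of Theorem 2

**Part 1: An extremal design.** Say that a finitely supported law of $(u,s)\in\mathcal S\times[1/h,\infty)$ *certifies* a matrix $A\succ0$ if
$$\mathbb E[e^{w\cdot u}\mid s]\le e^{s^2w^\top Aw/2}\ \text{ for all }w,\qquad d\,\mathbb E[uu^\top/s]\succeq A .$$
Certified matrices exist. Indeed, take $u$ uniform on $\{\pm2x_i\}$ for a basis $x_1,\dots,x_d$ in $\mathcal X$, and take $s=2\max_i|x_i|/\sqrt a$. This certifies $aI$ for small $a>0$. Certified matrices are also bounded, since $s\ge1/h$ and $\mathcal S$ is compact.

Choose a certified $A$ whose determinant is at least half the supremum, and change coordinates so that $A=I$. We claim that
$$\mathbb E|v|^2\le14s'\quad\text{for every finitely supported $s'$-sub-Gaussian }v\in\mathcal S\text{ with }s'\ge1/h.\tag{4}$$

To see this, mix the certifying law with the law of $(v,s')$ in proportions $d:1$, and multiply every scale $s$ by $1+1/d$. The new law certifies
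$$A'=(1+1/d)^{-2}\big(I+\mathbb E[vv^\top]/s'\big).$$
The first condition holds because $A'\succeq(1+1/d)^{-2}I$. For the second, mixing and rescaling each contribute a factor $(1+1/d)^{-1}$. Hence
$$2\ge\det A'\ge e^{-2}\big(1+\mathbb E|v|^2/s'\big),$$
which proves (4).

**Part 2: Properties (D1) and (D2).** Replacing $u$ by $\chi u$, we may assume that $u$ is symmetric given $s$. Fix $s$, and suppose that $|u|^2>zs$ with conditional probability $p>0$. Lemma 1 and (4) give $z\le C\sqrt{\log(e/p)}$, so $p\le e^{1-cz^2}$. For $z=C\log d$ with $C$ large enough, it follows that
$$\mathbb E\big[(|u|^2/s)\,\mathbb 1\{|u|^2>zs\}\big]\le1/(2d).$$
Replace $u$ by $0\in\mathcal S$ on this event. By symmetry, the moment generating function does not increase. This gives (D1) and (D2).

**Part 3: Property (D3).** Applying (4) to $v=2\chi x$ shows that $|x|\le7$ for $x\in\mathcal X$.

Let $\alpha_0=\sqrt{56/h}$ and $\alpha\in[\alpha_0,14]$. Let $X$ be uniform on an $\alpha$-separated set $N\subset\mathcal X\cup-\mathcal X$. In the notation of Lemma 2, $X-X'$ is a contrast. For $r\le4h^2$, Lemma 2(a), (4) and (R1) therefore give
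$$\mathbb E|X-a_r|^2=\tfrac12\mathbb E|X-X'|^2\le14/\sqrt r,\qquad\mathsf I(X;Y_r)\le14\sqrt r .$$
Take $\sqrt r=112/\alpha^2\le2h$. The point of $N$ nearest to $a_r$ then equals $X$ with probability at least $1/2$. Fano's inequality gives $\log|N|\le C/\alpha^2$.

Now chain $\max_{x\in\pm\mathcal X}x\cdot V$ through maximal separated sets at scales $\alpha_0,2\alpha_0,\dots$. Each of the $O(\log d)$ scales contributes $O(\alpha\sqrt{\log(2|N|)})=O(1)$ to the expectation. The remaining increments have length at most $\alpha_0$, and contribute at most
$$\alpha_0\min\Big\{\mathbb E|V|,\sqrt{2\log(2|\mathcal X|)}\Big\}\le\alpha_0\sqrt h=O(1).$$
This proves (D3). $\square$

## E Proof of Theorem 1

Set $\eta=\min\{\varepsilon/6,1/10\}$ and $q=\lceil2/\eta\rceil$. If $\sigma\ge\Delta$, or if $d$ is bounded in terms of $\varepsilon$, the policy of Theorem 4(a) suffices, including the retention bound (Appendix G.1). We therefore assume that $\sigma<\Delta$ and that $d$ is sufficiently large.

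### E.1 Reduction and Policy

Suppose $M\ge2$, and let $m=\lfloor M/2\rfloor$. Run an experiment $x$ in both slots $t$ and $t+1$. A convex combination of the two labels is a label for $x$ under the parameter $(1-j/m)\beta_t^\star+(j/m)\beta^\star_{t+1}$, with noise variance at most $\sigma^2$.

Doing this with a separate experiment for each $j=1,\dots,m$ uses $2m\le M$ labels per slot. It simulates any label-independent policy with one experiment per step, on a path with drift $\delta/m\le3\delta/M$ per step that ends at $\beta_T^\star$. After rescaling and adding artificial noise, we may thus assume
$$M=1,\qquad\delta=1,\qquad1\le\sigma\le d .$$
We must achieve error $Cd^{6\eta}\big(d+(h\sigma^2d)^{1/3}\big)$, using at most that many recent labels.

Use the coordinates of Theorem 2, and let $x_1,\dots,x_d\in\mathcal X$ maximize $|\det(x_1,\dots,x_d)|$. Time is divided into rounds of three experiments. In round $i$:

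1. Draw $(u_i,s_i)$ from the law in Theorem 2, independently of the past.
2. Run the two experiments of $u_i$ in random order, and let $Y_i$ be the corresponding signed sum of their labels.
3. Run the next experiment in the cyclic list $x_1,\dots,x_d$.

Let $\theta_i$ be the average of the true parameters at the first two experiments. Then $\|\theta_i-\theta_j\|_{\mathcal X}\le3|i-j|$ and $Y_i=u_i\cdot\theta_i+\xi_i$. The variable $\xi_i$ is $\mathcal N(0,2\sigma^2)$ noise plus a term of size at most $1$ whose sign is set by the random order. It is therefore centered given the path, the past and $(u_i,s_i)$.

The estimator uses only the last $N$ complete rounds, renumbered $1,\dots,N$, where $N$ is chosen in Appendix E.4. The model is dominated because $\sigma>0$. By (R3), it suffices to bound the Bayes risk under an arbitrary finitely supported prior on admissible paths. Fix such a prior.

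### E.2 Pseudo-Observations

For a random vector $D$, define the seminorm
$$[D]\triangleq\big\|u\cdot D/\sqrt s\big\|_q,$$
where $(u,s)$ is an independent draw from the design. Since $s\ge1/h$, we have $|u\cdot D|/\sqrt s\le2\sqrt h\,\|D\|_{\mathcal X}$.

**Lemma 4.** *Let $D$ have random scale $\Gamma$, and let $\gamma=\|\Gamma\|_q$. Then $\mathbb E\|D\|_{\mathcal X}\le C\gamma\log d$. If also $\|D\|_{\mathcal X}\le b$ almost surely, then $[D]\le Cd^\eta\sqrt{b\gamma}$.*

*Proof.* Let $E_0=\{\Gamma\le\gamma\}$ and $E_k=\{2^{k-1}\gamma<\Gamma\le2^k\gamma\}$ for $k\ge1$. Their probabilities satisfy $p_k\le2^{-(k-1)q}$. By Lemma 1, given $E_k$, the vector $\chi D$ is sub-Gaussian with parameter $\gamma_k=C2^k\gamma\sqrt{\log(e/p_k)}$.

Property (D3) bounds $\mathbb E\|D\|_{\mathcal X}$ by $C\log d\sum_kp_k\gamma_k$. Theorem 3, applied given $s$ and $E_k$ with $B=2b$, bounds $[D]^q$ by $C\sum_kp_k(d^{2\eta}b\gamma_k)^{q/2}$. Since $p\log^{q/4}(e/p)\le Cp^{3/4}$, both series are dominated by geometric series, which gives the claims. $\square$

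Let $\mathcal G_i$ denote the data of rounds $1,\dots,i$. Define
$$\hat\theta_i=\mathbb E[\theta_i\mid\mathcal G_{i-1}],\qquad e_i=\theta_i-\hat\theta_i,\qquad\rho_i=[e_i].$$

We first record a crude bound. By Cramer's rule, every $x\in\mathcal X$ is a combination of $x_1,\dots,x_d$ with coefficients in $[-1,1]$. For $i>d$, interpolating their latest labels thus estimates $\theta_i$ with error at most $Cd(d+\sigma)$ in $L_{2q}$. The conditional mean is at most twice as bad. Hence
$$\big\|\,\|e_i\|_{\mathcal X}\big\|_{2q}\le Cd^2,\qquad\rho_i\le Cd^3\qquad(i>d).\tag{5}$$

Next, we use the prediction as a control variate, as is done in bandit linear optimization [13]:
$$\phi_i=\frac{J^{-1}u_i}{\sqrt{s_i}},\qquad c_i=\frac{Y_i-u_i\cdot\hat\theta_i}{\sqrt{s_i}},\qquad\tilde\theta_i=\hat\theta_i+c_i\phi_i .$$
Let $\mathbb E_{i-1}$ denote expectation given $\mathcal G_{i-1}$ and the whole path. Then $\mathbb E_{i-1}[c_i\phi_i]=e_i$, so the vectors $\zeta_i=\tilde\theta_i-\theta_i=c_i\phi_i-e_i$ are martingale differences.

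For an interval $\mathcal I$ of rounds, let $\Lambda_{\mathcal I}$ be the random scale of $\sum_{j\in\mathcal I}\zeta_j$ given by Lemma 3. It is a function of the path and the data, and it increases with $\mathcal I$.

**Lemma 5.** *If $\mathcal I$ consists of rounds after round $d$ and $d^{1+3\eta}\le|\mathcal I|\le d^2$, then*
$$\|\Lambda_{\mathcal I}\|_q\le Cd^\eta\sqrt{d|\mathcal I|}\,\Big(\max_{j\in\mathcal I}\rho_j+\sqrt h\,\sigma\Big).$$

*Proof.* Let $X\ge1$ be the quantity in parentheses. Then $\|c_j\|_q\le CX$ for $j\in\mathcal I$. By (D1) and (D2), $\mathbb E\phi_j\phi_j^\top=J^{-1}\preceq2dI$ and $|\phi_j|^2\le Cd^2\log d$. Since $e_je_j^\top\preceq\mathbb E_{j-1}[c_j^2\phi_j\phi_j^\top]$,
$$\Lambda_{\mathcal I}^2\le2\max_jc_j^2\,\Big\|\sum_j\phi_j\phi_j^\top\Big\|_{\rm op}+2\sum_j\big\|\mathbb E_{j-1}[c_j^2\phi_j\phi_j^\top]\big\|_{\rm op}.$$
We bound both terms in $L_{q/2}$.

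For the first, $\|\max_jc_j^2\|_{q/2}\le C|\mathcal I|^{2/q}X^2$. By (R2), the operator norm is at most $12d|\mathcal I|$ outside an event of probability at most $d\exp(-cd^{3\eta}/\log d)$. This event contributes at most $1$ by Cauchy–Schwarz, since $|\phi_j|$ and, by (5), $\|c_j\|_{2q}$ are polynomially bounded in $d$.

For the second, Hölder's inequality gives, for unit $w$,
$$\mathbb E_{j-1}[c_j^2(w\cdot\phi_j)^2]\le\big(\mathbb E_{j-1}|c_j|^q\big)^{2/q}\,(Cd^2\log d)^{2/q}\,(2d)^{1-2/q}.$$
Both terms therefore have $L_{q/2}$ norm at most $Cd^{1+4/q}|\mathcal I|X^2$. The claim follows from $2/q\le\eta$. $\square$

### E.3 Contraction of the Residuals

Let $n=2^{k_0}$ lie in $[d^{1+3\eta},2d^{1+3\eta}]$, and put $\rho_\star=d^{1+5\eta}+\sqrt h\,\sigma$.

**Lemma 6.** *For $i>d+n$, we have $\rho_i\le\frac12\max_{i-n\le j<i}\rho_j+C\rho_\star$.*

*Proof.* Draw a second path from the posterior given $\mathcal G_{i-1}$, conditionally independently of the true one, and denote its round parameters by $\theta'_j$. By Jensen's inequality, $\rho_i\le[\theta_i-\theta_i']$.

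For $0\le k\le k_0$, let $\mathcal I_k$ consist of the $2^k$ rounds preceding $i$. Define
$$D_k=2^{-k}\sum_{j\in\mathcal I_k}(\theta_j-\theta'_j)=2^{-k}\Big(\sum_{j\in\mathcal I_k}(\tilde\theta_j-\theta'_j)-\sum_{j\in\mathcal I_k}(\tilde\theta_j-\theta_j)\Big).$$
The $\tilde\theta_j$ are functions of $\mathcal G_{i-1}$, and each of the two paths has the same joint law with $\mathcal G_{i-1}$. The last sum has random scale $\Lambda=\Lambda_{\mathcal I_{k_0}}$. Hence the preceding sum has a random scale $\Lambda'$ with the same law as $\Lambda$.

Write
$$\theta_i-\theta'_i=(\theta_i-\theta'_i-D_0)+\sum_{k=1}^{k_0}(D_{k-1}-D_k)+D_{k_0}.$$

- The first term has $\mathcal X$-norm at most $6$, so its seminorm is at most $12\sqrt h$.
- The vector $D_{k-1}-D_k$ has $\mathcal X$-norm at most $6\cdot2^k$, because both paths are admissible. It also has random scale $C2^{-k}(\Lambda+\Lambda')$. Lemma 4 gives $[D_{k-1}-D_k]\le Cd^\eta\|\Lambda\|_q^{1/2}$.
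- For fixed $u$, Burkholder's inequality gives $\|u\cdot\sum_{j\in\mathcal I_{k_0}}\zeta_j\|_q\le C|u|\,\|\Lambda\|_q$. By (D1), $[D_{k_0}]\le C\sqrt{\log d}\,\|\Lambda\|_q/n$.

Let $X=\max_{i-n\le j<i}\rho_j+\sqrt h\,\sigma$. Summing these bounds and applying Lemma 5,
$$\rho_i\le12\sqrt h+Cd^\eta\log d\,\big(d^\eta\sqrt{dn}\,X\big)^{1/2}+Cd^\eta\sqrt{d\log d/n}\;X .$$
For large $d$, the last term is at most $X/4$. By the arithmetic–geometric mean inequality, the middle term is at most $X/4+d^{1+5\eta}$. This proves the lemma. $\square$

### E.4 The Final Estimate

By (5) and Lemma 6, $\rho_i\le C\rho_\star$ for all $i>N_0$, where $N_0=d+n\lceil3\log_2d\rceil$.

Let $n'=\lceil(d\rho_\star^2)^{1/3}\rceil$, so that $n\le n'\le d^2$ for large $d$. Set $N=N_0+n'$, and output the average of $\tilde\theta_j$ over the last $n'$ rounds.

The corresponding average of the $\theta_j$ is within $Cn'$ of $\beta_T^\star$. Lemmas 4 and 5 then give
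$$\mathbb E\|\hat\beta_T-\beta_T^\star\|_{\mathcal X}\le Cn'+Cd^\eta\log d\,\sqrt{d/n'}\,\rho_\star\le Cd^{2\eta}n'\le Cd^{6\eta}\big(d+(h\sigma^2d)^{1/3}\big).$$
The number $N$ satisfies the same bound and does not depend on the prior. An application of (R3) completes the proof. $\square$

## F Proof of Proposition 1

Consider the paths $\beta_t^\star=(t-T+b)_+\,\delta v$, where $\|v\|_{\mathcal X}\le1$ and $b$ is a positive integer. Only the last $bM$ labels depend on $v$.

Take $b=\lfloor d/(2M)\rfloor\ge d/(4M)$. Any policy can then be simulated from at most $d/2$ exact linear measurements of $v$. By (R4), its risk is at least $b\delta/30\ge\Delta/120$.

For the Euclidean ball, let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $b$ be the largest integer with $b\delta\le(d\sigma^2\Delta/4)^{1/3}$. If $b=0$, the first bound suffices.

Otherwise, flipping coordinate $j$ of $v$ changes the law of the data by relative entropy at most $2(b\delta)^2(d\sigma^2)^{-1}\,\mathbb E_v\sum_ix_{ij}^2$, where the sum is over the last $bM$ experiments. The average over $j$ is at most $2b^3\delta^2M/(d^2\sigma^2)\le1/2$. By Pinsker's inequality, the expected fraction of wrongly estimated signs is at least $1/4$. The expected Euclidean error is therefore at least $b\delta/4$. Combining the two bounds proves the claim. $\square$

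## G Proof of Theorem 4

### G.1 Upper Bound

We need an exact design of size $O(d)$. General rounding results are available [1], but Fedorov's exchange identity [10] suffices. Choose $x_1,\dots,x_{2d}\in\mathcal X$ to maximize the determinant of $V=\sum_ix_ix_i^\top$. For $z\in\mathcal X$, put $\ell_z=z^\top V^{-1}z$. Replacing $x_i$ by $z$ multiplies the determinant by
$$(1+\ell_z)(1-\ell_{x_i})+(x_i^\top V^{-1}z)^2\le1 .$$
Summing over $i$ gives $\ell_z\le d/(d+1)<1$.

Run these $2d$ experiments in consecutive blocks, each in an independent uniformly random order. The parameters within a block have $\mathcal X$-diameter at most $3\Delta$. Let $\bar\theta$ be their average, and let $\hat\theta=V^{-1}\sum_ix_iy_i$. Then $\mathbb E\hat\theta=\bar\theta$.

Fix $w$ and put $a_i=w^\top V^{-1/2}x_i$, so that $\sum a_i^2=|w|^2$. Reveal the positions of the $x_i$ in decreasing order of $|a_i|$. Swapping $x_i$ with an experiment not yet revealed changes the noiseless part of $\sum a_jy_j$ by at most $6\Delta|a_i|$. Hoeffding's lemma for the resulting martingale shows that $V^{1/2}(\hat\theta-\bar\theta)$ is $\sqrt{9\Delta^2+\sigma^2}$-sub-Gaussian.

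Least squares on the last $m$ complete blocks is the average of $m$ independent estimates of this form. Its risk is at most
$$2(m+1)\Delta+\sqrt{h(9\Delta^2+\sigma^2)/m}.$$
Taking $m=\lceil(h(1+\sigma^2/\Delta^2))^{1/3}\rceil$ proves (a). Labels are retained for at most $Cm\Delta/\delta$ slots. $\square$

### G.2 Lower Bound

The construction follows the principle of Gluskin [11] and Szarek [21] that a well-bounded operator on a random polytope is close to a multiple of the identity.

**Part 1: The pool.** Let $K=d^4$ and $\alpha=C_0\sqrt{\log d/d}$. Draw $z_1,\dots,z_K$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For large $C_0$ and $d$, both of the following hold with positive probability.

(i) $\|K^{-1}\sum_jz_jz_j^\top-I/d\|_{\rm op}\le d^{-3/2}$.

(ii) For every $H$ with $\|H\|_{\rm op}\le1$, all but $3d^2$ indices $j$ satisfy $\max_i|z_i^\top Hz_j|\le\alpha+|\operatorname{tr}H|/d$.

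Property (i) fails with probability at most $1/d$, because the expected squared Frobenius norm is at most $1/K$.

For (ii), fix $H$. Join $i\ne j$ by an edge if $|z_i^\top Hz_j|$ or $|z_j^\top Hz_i|$ exceeds $\alpha/2$. Mark $j$ if $|z_j^\top Hz_j-\operatorname{tr}H/d|>\alpha/2$. By Hoeffding's inequality, an edge has probability at most $d^{-10}$ given either endpoint. By the Hanson–Wright inequality, so does a mark.

If more than $3d^2$ indices are marked or lie on an edge, then there are $d^2$ marks or there is a forest with $d^2$ edges. Removing leaves one at a time shows that a given such forest has probability at most $d^{-10d^2}$. The total probability is thus at most $2(K^2d^{-10})^{d^2}$. Take a union bound over a $1/d$-net of the operator-norm ball, of size at most $(3d)^{d^2}$. Since $2/d\le\alpha/2$, property (ii) fails with probability at most $2(3/d)^{d^2}$.

Fix vectors satisfying (i) and (ii), and let $\mathcal X=\{x:\max_j|x\cdot z_j|\le1\}$. This pool is compact by (i). Also, $\|z_j\|_{\mathcal X}\le1$ and $|y\cdot\beta|\le\|\beta\|_{\mathcal X}\max_i|z_i\cdot y|$ for all $y,\beta$.

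**Part 2: A matrix inequality.** For a matrix $S$, define
$$\lambda(S)=\frac{\operatorname{tr}S}d,\qquad\nu(S)=\frac{\|S-\lambda(S)I\|_{\rm nuc}}d,\qquad\mu(S)=\frac1K\sum_j\|Sz_j\|_{\mathcal X}.$$
Sum $(Hz_j)\cdot(Sz_j)/K$ over the indices that satisfy (ii), and use (i). For $\|H\|_{\rm op}\le1$, this gives
$$|\operatorname{tr}(H^\top S)|/d\le\big(\alpha+|\lambda(H)|\big)\mu(S)+2d^{-1/2}\big(\nu(S)+|\lambda(S)|\big).$$
Apply this with $H=I$ and with $H=(O-\lambda(O)I)/2$, where $O$ is an orthogonal polar factor of $S-\lambda(S)I$. The left sides are $|\lambda(S)|$ and $\nu(S)/2$. Adding the two inequalities gives $|\lambda(S)|+\nu(S)\le C\mu(S)$ for large $d$. Substituting this into the second one, we obtain
$$|\lambda(S)|\le C\mu(S),\qquad\nu(S)\le C\alpha\,\mu(S).\tag{6}$$

**Part 3: The paths.** Consider a linear policy with worst-case expected error $R$ at a large time $T$. Let $L_t=\sum w_ix_i^\top$, summed over the experiments of slot $t$, so that $\operatorname{rank}L_t\le M$. Put $S_s=I-\sum_{s<t\le T}L_t$.

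Take the path that starts at $0$ and has increments $\beta^\star_{s+1}-\beta_s^\star=\delta f_sz_j$, where $f_s\in[-1,1]$. The part of $\beta^\star_T-\hat\beta_T$ that depends on the path is $\delta\sum_sf_sS_sz_j$. Comparing $f$ with $-f$ removes $w_0$ and the noise by the triangle inequality. Averaging over $j$ gives
$$R\ge\delta\,\mathbb E\mu\Big(\sum_sf_sS_s\Big).\tag{7}$$

Let $b$ be the largest integer with $(2b-1)M\le d/2$, so that $b\ge d/(6M)$. Let $m=\lceil\alpha^{-2/3}\rceil$. Set $A_0=I$, and for $1\le k\le m$ let $A_k$ be the average of $S_s$ over $T-kb\le s<T-(k-1)b$.

The difference $A_{k-1}-A_k$ is a combination of at most $2b-1$ matrices $L_t$, so its rank is at most $d/2$. Any $S$ of such rank satisfies $|\lambda(S)|\le2\nu(S)$, because $S-\lambda(S)I$ acts as $-\lambda(S)$ on $\ker S$. Telescoping from $A_0$ and averaging over $k$ gives
$$1\le\frac1m\,\lambda\Big(\sum_{k=1}^mA_k\Big)+4\sum_{k=1}^m\nu(A_k).$$
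By (R5), the last sum is at most $C\sqrt m\,\mathbb E_\chi\nu(\sum_k\chi_kA_k)$.

Take expectations and apply (6). Then apply (7) twice: once with $f=1$ on the $m$ blocks, and once with $f=\chi_k$ on block $k$, taking $f=0$ elsewhere. The result is
$$1\le\frac{CR}{b\delta}\Big(\frac1m+\alpha\sqrt m\Big)\le\frac{CR\,\alpha^{2/3}}{\Delta}.$$
Hence $R\ge c\,(d/\log d)^{1/3}\Delta$, which proves (b). $\square$
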